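# Linear-Time Stein-Type Losses Need Quadratically Many Samples, for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stein-type kernel deviation from stationarity (SKDS) is a loss for fitting a stationary diffusion to samples. For drifts expanded in $l$ basis functions it is convex, and its linear-time estimator is known to be convex up to a small quadratic correction. We determine when this correction can be dropped. For every target, every basis and every kernel, the empirical loss needs of order $l^2$ samples to have a unique minimizer. With fewer samples it is, under a mild nondegeneracy condition, unbounded below. An explicit kernel succeeds with $O(l^2\log l)$ samples, and some bases require the logarithm. For a Gaussian target in dimension $d$, affine drifts and the RBF kernel, we find the exact threshold. The best bandwidth is $(2d)^{1/4}$ and needs $8ed^2$ samples, the median distance needs $16d^3$, and a fixed bandwidth needs more than any polynomial in $d$.

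## 1 Introduction

Causal models based on stationary diffusions describe data as the equilibrium of a stochastic differential equation
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t .$$
They accommodate feedback and can be fitted without observing trajectories. Lorch et al. (2024) fit them by minimizing the kernel deviation from stationarity (KDS). Bleile, Lumpp and Drton (2026) introduce the SKDS, a cheaper variant whose zeros are the reversible diffusions with the target law.

Both losses are expectations over two independent draws from the target. Bleile et al. estimate this expectation in linear time, by splitting $N$ samples into $n=\lfloor N/2\rfloor$ disjoint pairs. For linear parametrizations they prove that the population loss is convex (their Corollary 8). They also prove that, with high probability, the empirical loss becomes convex once $\varepsilon$ times the squared parameter norm is added (their Proposition 10; the norm is printed without the square, but the proof gives the squared version). They remark that their bound calls for $N$ of order $d^8$.

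The correction matters. The empirical loss is quadratic, so any failure of convexity in the drift makes it unbounded below. Moreover, rescaling the kernel shrinks $\varepsilon$ without changing the minimization problem. This raises the question of how many samples are needed for $\varepsilon=0$, and how much a good kernel can help.

Our main contribution is a lower bound that no kernel can avoid: with $l$ basis functions, strict convexity requires of order $l^2$ pairs. The bound has an absolute constant and assumes no moments, smoothness or independence of coordinates. It is optimal up to a logarithm for every nondegenerate model. For the RBF kernel and a Gaussian target we also locate the transition exactly. We first recall the loss and the related literature.

## 2 Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\hat u=u/|u|$. The numbers of positive and negative eigenvalues of a symmetric matrix $A$ are $n_+(A)$ and $n_-(A)$.

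**The Empirical SKDS.** Let $\mu$ be the target, $k$ a scalar kernel and $a=\sigma\sigma^T$. Given independent pairs $(x_t,y_t)\sim\mu\otimes\mu$, $t\le n$, the linear-time SKDS is the average over the pairs of
$$4k(x,y)\langle b(x),b(y)\rangle+2\langle b(x),a(y)\nabla_yk\rangle+2\langle b(y),a(x)\nabla_xk\rangle+\operatorname{tr}\big(a(x)a(y)\nabla_x\nabla_yk\big).$$
As in Example 9 of Bleile et al., let $b(x)=Bj(x)$ for a feature map $j:\mathbb R^d\to\mathbb R^l$ and $B\in\mathbb R^{d\times l}$. For any fixed $a$, the loss is
$$L_n(B)=\tfrac2n\operatorname{tr}(BH_nB^T)+(\text{affine in }B),\qquad H_n=\sum_{t=1}^nk(x_t,y_t)\big(j(x_t)j(y_t)^T+j(y_t)j(x_t)^T\big).\tag{1}$$
Thus $L_n$ has a unique minimizer if and only if $H_n\succ0$, and it is unbounded below if $n_-(H_n)\ge1$.

**Linear-Time Kernel Statistics.** Pairing is a standard device in kernel testing (Gretton et al., 2012; Liu et al., 2016). Ramdas et al. (2014) compute the high-dimensional power of the linear-time two-sample test and find that it is the same for all bandwidths $h\gtrsim\sqrt d$. Huang et al. (2023) observe a transition in the limit law of kernel U-statistics near $h\asymp d^{1/4}$, the scale that reappears in Theorem 6. Minimax bounds for Stein discrepancies (Cribeiro-Ramallo et al., 2025; Gogolashvili, 2026) concern the value of the discrepancy at one model, and Barp et al. (2019) study its minimizers in fixed dimension. We know of no earlier lower bound on the sample size at which the linear-time loss acquires a minimizer.

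**Ellipsoid Fitting.** The closest random matrix results concern ellipsoid fitting. In dual form, they say that no combination $\sum_tw_tx_tx_t^T$ with $\sum_tw_t=0$ is positive definite until the number of Gaussian vectors is quadratic in the dimension (Bandeira et al., 2023). The sharp constant is now known (Misiakiewicz and Wen, 2026; de la Cerda et al., 2026), also for independent coordinates (Koehler and Sohn, 2026). There the weights may depend on all the data, but the law of the vectors is restricted. Here each weight depends on its own pair and the law is arbitrary, which is what general feature maps require.

## 3 A Lower Bound for Every Kernel

### 3.1 Inertia of Paired Sums

**Definition 1** (Nondegeneracy). A probability measure on $\mathbb R^l$ is *nondegenerate* if it gives mass zero to every proper linear subspace. The model $(\mu,j)$ is nondegenerate if the law of $j(X)$, $X\sim\mu$, is.

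This holds if $\mu$ has a density and the features are linearly independent and real analytic. Examples are polynomials, Fourier features and sigmoid units. Our main result concerns general sums of the form (1). All proofs are in the supplement.

**Theorem 2** (Inertia of paired sums). *There is an absolute constant $c>0$ with the following property. Let $(u_t,v_t,w_t)$, $t\le n$, be i.i.d. in $\mathbb R^l\times\mathbb R^l\times\mathbb R$. Assume that the law of $(u_1,v_1)$ is at most $\kappa\,\rho\otimes\rho$ for some probability measure $\rho$ and some $\kappa\ge1$. Put*
$$H=\sum_{t=1}^nw_t\,(u_tv_t^T+v_tu_t^T).$$
*If $n\le cl^2/\kappa$, then each of the following holds with probability at least $1-e^{-cl^2/n}$.*

*(i) $n_+(H)\le(1-c)\,l$.*

*(ii) $n_-(H)\ge c\min(n,l)$, provided that $\rho$ is nondegenerate and $w_1\neq0$ almost surely.*

The weight $w_t$ may depend arbitrarily on $(u_t,v_t)$. Taking $u_t=j(x_t)$, $v_t=j(y_t)$, $w_t=k(x_t,y_t)$ and $\kappa=1$ gives the following.

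**Corollary 3** (No kernel avoids quadratic sample size). *Let $\mu$, $j$, $k$ and $a$ be arbitrary, and let $n\le cl^2$. With probability at least $1-e^{-cl^2/n}$, either $L_n$ is unbounded below or its minimizers form an affine space of dimension at least $c\,dl$.*

*If $(\mu,j)$ is nondegenerate and $k\ne0$ holds $\mu\otimes\mu$-almost everywhere, then with the same probability $L_n$ is unbounded below. It remains so after adding any penalty of growth $o(\|B\|_F^2)$.*

In particular, a lasso or group lasso penalty does not restore a minimizer. The corollary applies even when the model is well specified and the population loss is strictly convex.

To see where the exponent comes from, note that $uv^T+vu^T$ has eigenvalues $|u||v|(\langle\hat u,\hat v\rangle\pm1)$. A pair favors one sign only through the cosine $\langle\hat u,\hat v\rangle$, which is of order $l^{-1/2}$ for well-spread directions. The difficulty is that the directions need not be well spread, and the weights may range over many scales. The proof changes coordinates to suit the joint law of directions and weights. It then controls the spectrum one pair at a time, uniformly in the size of the weight.

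### 3.2 Scope

**Other Parametrizations and Losses.** Learning $a$ jointly with $B$ does not remove a direction of unbounded descent in $B$. Fixing one coefficient per row to set the speed of the diffusion replaces $l$ by $l-1$ in that row. For a matrix-valued kernel $K$, Theorem 2 applies to the first row of $B$ with $w=K_{11}(x,y)$. It applies to the linear-time KDS with $w=\partial_{x_1}\partial_{y_1}k$.

**Interventional Data.** Suppose each pair comes from one of $M$ environments $\mu_i$, chosen uniformly. Shift-scale interventions change only the affine part of (1). With $\bar\mu$ the average of the $\mu_i$, we have $\frac1M\sum_i\mu_i\otimes\mu_i\le M\,\bar\mu\otimes\bar\mu$. So Theorem 2 applies with $\kappa=M$.

**Redrawing Pairs.** If pairs of distinct indices are drawn independently and uniformly from a fixed data set, part (i) applies conditionally on the data with $\kappa=2$. Redrawing can therefore save samples, but still needs of order $l^2$ kernel evaluations. The algorithm of Bleile et al. draws a new batch at every step, so our results do not conflict with their experiments.

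## 4 Optimal Kernels and Sharp Thresholds

### 4.1 A Matching Upper Bound

Suppose that $j(X)\neq0$ almost surely, and that for some invertible $T$ the unit vector $\phi(x)=Tj(x)/|Tj(x)|$ satisfies
$$\mathbb E_\mu[\phi\phi^T]=I/l.\tag{2}$$
This is the normalization of Tyler (1987) and Forster (2002). It exists for every nondegenerate model; see the end of Section B.1. Define the positive semidefinite kernel
$$k_\star(x,y)=\frac{\langle Tj(x),Tj(y)\rangle}{|Tj(x)|^2\,|Tj(y)|^2}.$$
Its denominators resemble the weights of optimal least squares (Cohen and Migliorati, 2017).

**Theorem 4** (A nearly optimal kernel). *Assume (2), and let $l\ge2$ and $k=k_\star$.*

*(i) $L_n$ is strictly convex with probability at least $1-l\,e^{-4n/(9l^2)}$.*

*(ii) The U-statistic over all pairs from $N\ge2l$ samples is strictly convex in $B$ with probability at least $1-l\,e^{-N/(8l)}$.*

The kernel depends on $\mu$ through $T$. It has bounded derivatives up to second order in each argument if $j\in C_b^2$ and one feature is constant. Positive definiteness is an open condition, so for a given sample size one may add a small multiple of a universal kernel at arbitrarily small cost in probability.

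Let $n_{\rm opt}(\mu,j)$ be the least $n$ for which some kernel gives $\mathbb P(H_n\succ0)\ge1/2$. Under (2), Theorems 2 and 4 give
$$c\,l^2<n_{\rm opt}(\mu,j)\le\big\lceil\tfrac94\,l^2\log(2l)\big\rceil .$$
The logarithm cannot be removed from this statement.

**Example 5** (Local bases). Let $\mu$ have a density, and cut $\mathbb R^d$ into $l$ open slabs of mass $1/l$. Let $j_i$ be smooth, positive on slab $i$ and zero elsewhere. Then (2) holds with $T=I$.

Let $Z$ count the slabs that do not contain both points of any pair. Its mean is $\lambda=l(1-l^{-2})^n$. Its variance is at most $\lambda$, because $(1-2l^{-2})^n\le(1-l^{-2})^{2n}$. If $Z\ge1$, then $H_n$ has a zero diagonal entry. Chebyshev's inequality thus gives $\mathbb P(H_n\succ0)\le1/\lambda$ for every kernel.

For $k(x,y)=\langle j(x),j(y)\rangle$, the matrix $H_n$ is diagonal and $\mathbb P(H_n\succ0)=\mathbb P(Z=0)\ge1-\lambda$. Hence $n_{\rm opt}=(1+o(1))\,l^2\log l$.

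### 4.2 The RBF Kernel

Now take $\mu=\mathcal N(0,I_d)$, affine drifts $j(x)=(1,x)$ and $k(x,y)=\exp(-|x-y|^2/(2h^2))$. Let $H_n^0$ be the $d\times d$ block of $H_n$ belonging to the linear features, and put
$$n_\star=2d\,h^4\exp(2d/h^4).$$

**Theorem 6** (Sharp threshold). *Let $d\to\infty$, with deterministic $h=h_d$ and with $n=n_d\le d^\nu$ for a fixed $\nu$. The following hold with probability tending to one.*

*(i) Let $\liminf h^4/d>0$. Then $L_n$ is unbounded below if $\limsup n/n_\star<1$, and strictly convex if $\liminf n/n_\star>1$. Moreover, for $n\ge d^{3/2}$,*
$$\frac{\lambda_{\min}(H_n^0)}{\lambda_{\min}(\mathbb EH_n^0)}=1-(1+o_P(1))\sqrt{n_\star/n}.\tag{3}$$

*(ii) If $h^4=o(d)$ and $n=O(d^2)$, then $L_n$ is unbounded below.*

*(iii) If $h^4=o(d/\log d)$, then $L_n$ is unbounded below, whatever the value of $\nu$.*

The minimum of $n_\star$ is $4ed^2$, attained at $h^4=2d$. By (i) and (ii), no sequence of bandwidths does better. The median distance between two draws from $\mu$ is $(1+o(1))\sqrt{2d}$, and this bandwidth gives $n_\star\sim8d^3$.

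Equation (3) also quantifies the correction $\varepsilon$. For $d^{3/2}\le n\ll n_\star$, any ridge that restores convexity exceeds the population curvature in the linear coefficients by a factor of at least $(1-o_P(1))\sqrt{n_\star/n}$.

### 4.3 Comparison with the U-Statistic

Table 1 collects the cost of strict convexity. With the best kernels, the linear-time estimator saves at most a factor $O(\log^2l)$ in kernel evaluations, while it roughly squares the required sample size.

| Estimator | Setting | Samples | Kernel evaluations |
|---|---|---|---|
| Linear-time | any model, any kernel | $\Omega(l^2)$ | $\Omega(l^2)$ |
| Linear-time | (2), kernel $k_\star$ | $O(l^2\log l)$ | $O(l^2\log l)$ |
| U-statistic | (2), kernel $k_\star$ | $O(l\log l)$ | $O(l^2\log^2l)$ |
| Linear-time | Section 4.2, $h=(2d)^{1/4}$ | $\sim8ed^2$ | $\sim4ed^2$ |
| Linear-time | Section 4.2, $h=\sqrt{2d}$ | $\sim16d^3$ | $\sim8d^3$ |

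*Table 1: Cost of an empirical SKDS that is strictly convex in the drift.*

## 5 Conclusion

The approximate convexity of the linear-time SKDS cannot be improved to strict convexity with fewer than order $l^2$ samples, for any target, basis or kernel. For the drift parameters this is optimal up to a logarithm, and common bandwidth choices need far more. We have not determined the best constant in Theorem 2 or the additional cost of joint convexity in drift and diffusion. It also remains open whether the bound holds for weights fitted freely to the whole sample.

---

# Supplementary Materials

## A ADDITIONAL BACKGROUND

**Rank Inequality** (Bai and Silverstein, 2010, Theorem A.43). If $A,A'$ are symmetric and $A-A'$ has rank at most $r$, their eigenvalue counting functions differ by at most $r$. Hence $|\operatorname{tr}f(A)-\operatorname{tr}f(A')|\le r\int|f'|$ for $f\in C^1(\mathbb R)$.

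**Bounded Differences** (McDiarmid, 1989). Let $Z$ be a function of $n$ independent variables that changes by at most $r$ when one of them changes. Then $\mathbb P(Z\le\mathbb EZ-s)\le\exp(-2s^2/(nr^2))$.

**Matrix Concentration** (Tropp, 2015, Theorems 6.6.1 and 5.1.1). Let $Y=\sum_tY_t$ be a sum of independent symmetric $l\times l$ matrices.

- *Bernstein.* If $\mathbb EY_t=0$, $\lambda_{\max}(Y_t)\le L$ and $\|\sum_t\mathbb EY_t^2\|\le v$, then $\mathbb P(\lambda_{\max}(Y)\ge s)\le l\exp\big(-s^2/(2v+2Ls/3)\big)$.
- *Chernoff.* If $0\preceq Y_t\preceq I$ and $\lambda=\lambda_{\min}(\mathbb EY)$, then $\mathbb P(\lambda_{\min}(Y)\le\lambda/2)\le le^{-\lambda/8}$.

**Gaussian Matrices** (Bai and Silverstein, 2010, Chapter 5; Vershynin, 2018, Chapters 2 and 4). If $G$ is $d\times d$ with i.i.d. standard normal entries, then $\|G\|=O_P(\sqrt d)$ and $\lambda_{\min}(G+G^T)=-(1+o_P(1))\sqrt{8d}$. For i.i.d. $y_t\sim\mathcal N(0,I_d)$ and fixed $c_t\ge0$, the scalar Bernstein inequality on a $1/4$-net of the sphere gives, with probability at least $1-e^{-d}$,
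$$\Big\|\sum_tc_t(y_ty_t^T-I)\Big\|\le C\Big(\big(d\textstyle\sum_tc_t^2\big)^{1/2}+d\max_tc_t\Big).\tag{4}$$

## B PROOFS

### B.1 Proof of Theorem 2

In this section, $C$ and the constants in $O(\cdot)$ are absolute. For a triple $(u,v,w)$ write
$$\omega=w\,|u|\,|v|,\qquad m=\frac{\omega^2}{1+\omega^2},$$
so that its summand is $\omega(\hat u\hat v^T+\hat v\hat u^T)$.

The first lemma chooses coordinates. It adapts the existence argument for M-estimators of scatter (Kent and Tyler, 1991) to weighted pairs.

**Lemma 7** (Balanced coordinates). *Let $u$ and $v$ have nondegenerate laws, let $w\ne0$ almost surely, and let $0<\tau<1$. There is an invertible $T$ such that, after replacing $(u,v)$ by $(Tu,Tv)$,*
$$\mathbb E\big[m\,(\hat u\hat u^T+\hat v\hat v^T)\big]=\frac{2\tau}{l}\,I.\tag{5}$$
*In particular, $\mathbb Em=\tau$.*

*Proof.* For $Q\succ0$ define
$$F(Q)=\mathbb E\log\frac{1+\omega^2(\hat u^TQ\hat u)(\hat v^TQ\hat v)}{1+\omega^2}-\frac{2\tau}l\log\det Q .$$
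Put $\alpha=\max(0,\log\lambda_{\max}(Q))$ and $\beta=\max(0,-\log\lambda_{\min}(Q))$. The integrand lies in $[-2\beta,2\alpha]$. Its derivative in $Q$ is bounded on compact subsets of $\{Q\succ0\}$, uniformly in $(u,v,w)$. So $F$ is finite and differentiable.

Fix $0<\gamma<\min(1-\tau,\tau/l)$. There is $\epsilon\in(0,1)$ such that, for every unit vector $e$, the event
$$\{\,|e^T\hat u|\ge\epsilon,\ \ |e^T\hat v|\ge\epsilon,\ \ \epsilon\le|\omega|\le1/\epsilon\,\}$$
has probability at least $1-\gamma$. Indeed, suppose $\mathbb P(|e_i^T\hat u|<1/i)>\gamma/3$ for a sequence of unit vectors $e_i$. A limit point $e$ would then satisfy $\mathbb P(e^T\hat u=0)\ge\gamma/3$, contradicting nondegeneracy. The same holds for $\hat v$, and $0<|\omega|<\infty$ almost surely.

Take $e$ to be a top eigenvector of $Q$. On the event above, the fraction in $F$ is at least $\max\big(\epsilon^2,\epsilon^6\lambda_{\max}(Q)^2\big)/2$. So its logarithm is at least $2\alpha-\log(2/\epsilon^6)$. Since $\log\det Q\le l\alpha-\beta$,
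$$F(Q)\ge2(1-\gamma-\tau)\,\alpha+2(\tau/l-\gamma)\,\beta-\log(2/\epsilon^6).$$
Both coefficients are positive, so $F$ attains its minimum at some $Q\succ0$.

Let $T=Q^{1/2}$. For symmetric $S$, differentiate $F(T(I+sS)T)$ at $s=0$. In the new coordinates this gives $\mathbb E[m(\hat u^TS\hat u+\hat v^TS\hat v)]=(2\tau/l)\operatorname{tr}S$, which is (5). ∎

Next we follow the resolvent as the summands are added, a method that goes back to Marchenko and Pastur (1967); see also Srivastava and Vershynin (2013). We use one even and one odd potential,
$$\Phi(A)=\operatorname{tr}\big[A^2(I+A^2)^{-1}\big],\qquad\Psi(A)=\operatorname{tr}\arctan A .$$
With $R=(I+\mathrm iA)^{-1}$ we have $R^T=R$, $\|R\|\le1$, and
$$\Phi(A)=l-\operatorname{Re}\operatorname{tr}R=\|I-R\|_F^2 .$$
Also, $\Psi(A)$ is an argument of $\det(I+\mathrm iA)$. An eigenvalue $\tan\varphi$ with $|\varphi|<\pi/2$ contributes $\sin^2\varphi-\varphi$ to $\Phi-\Psi$. This is nonpositive for $\varphi\ge0$ and less than $3$ otherwise. Therefore
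$$3\,n_-(A)\ge\Phi(A)-\Psi(A).\tag{6}$$

**Lemma 8** (Adding one pair). *Let $A$ be real symmetric and $R=(I+\mathrm iA)^{-1}$. Let $p,q\in\mathbb R^l$ have norm at most one, let $\omega\in\mathbb R$, and put $m=\omega^2/(1+\omega^2)$ and $A'=A+\omega(pq^T+qp^T)$. With $U=(p,q)\in\mathbb R^{l\times2}$, define*
$$E_r=U^TR^rU-I_2\quad(r=1,2),\qquad\eta=\|E_1\|+\|E_2\|,\qquad\xi=|p^TRq|+|p^TR^2q| .$$
*Then*
$$|\Phi(A')-\Phi(A)-2m|+|\Psi(A')-\Psi(A)|\le C\,(m\eta+\sqrt m\,\xi).\tag{7}$$

*Proof.* Since $\|U\|^2\le2$, we have $\eta\le6$. By the rank inequality, the left side of (7) is at most $6+2\pi$. If $\sqrt m\,\eta>1/2$, then $m\eta>1/24$ and (7) follows.

Assume now $\sqrt m\,\eta\le1/2$. Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, so that $A'=A+\omega UJU^T$, and put
$$D=\mathrm i\omega J(I+\mathrm i\omega J)^{-1}=mI+\frac{\mathrm i\omega}{1+\omega^2}J .$$
Then $\|D\|=\sqrt m$, $\operatorname{tr}D=2m$ and $\|DE_1\|\le1/2$. Both off-diagonal entries of $E_r$ equal $p^TR^rq$, so
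$$|\operatorname{tr}(DE_r)|\le2m\eta+2\sqrt m\,\xi.\tag{8}$$
We also have the factorization $I+\mathrm i\omega J\,U^TRU=(I+\mathrm i\omega J)(I+DE_1)$.

Let $R'=(I+\mathrm iA')^{-1}$. The Woodbury identity gives $R-R'=RU(I+DE_1)^{-1}D\,U^TR$. Moreover,
$$(I+DE_1)^{-1}D=D-(I+DE_1)^{-1}DE_1D,$$
and the last term has norm at most $2m\eta$. Hence
$$\operatorname{tr}(R-R')=\operatorname{tr}\big[(I+DE_1)^{-1}D(I+E_2)\big]=2m+\operatorname{tr}(DE_2)+O(m\eta).$$
Taking real parts and using (8) bounds the first term of (7).

For the second term, the factorization gives
$$\frac{\det(I+\mathrm iA')}{\det(I+\mathrm iA)}=(1+\omega^2)\det(I+DE_1).$$
Thus $\Psi(A')-\Psi(A)$ and $\operatorname{Im}\operatorname{tr}\log(I+DE_1)$ agree modulo $2\pi$, where $\log$ is the power series. As $\omega$ shrinks to $0$, the bound $\|DE_1\|\le1/2$ persists, and both quantities move continuously to $0$. So they are equal. Finally, $\operatorname{tr}\log(I+DE_1)=\operatorname{tr}(DE_1)+O(m\eta^2)$. Together with (8) and $\eta\le6$, this proves (7). ∎

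**Proof of part (ii).** If $n\le l/2$, the $2n$ vectors $u_t,v_t$ are almost surely linearly independent, because their joint law is absolutely continuous with respect to $\rho^{\otimes2n}$. Then $n_-(H)=n$.

Now let $\delta\in(0,1/4]$ be a small absolute constant, to be chosen below, and assume
$$l/2<n\le\delta^3l^2/\kappa .$$

*Step 1: coordinates.* Apply Lemma 7 with $\tau=\delta l/n<1$. This replaces $H$ by the congruent matrix $THT^T$ and $\rho$ by its image under $T$. So we may assume (5).

*Step 2: removing frequent directions.* The matrix $\Sigma=\int\hat z\hat z^T\rho(dz)$ has trace one. Let $P$ project onto its eigenspaces with eigenvalue at most $1/(\delta l)$, and put $\Sigma_P=P\Sigma P$. Then $I-P$ has rank at most $\delta l$.

Write $p=P\hat u$ and $q=P\hat v$. For any fixed complex matrix $S$ with $\|S\|\le1$, domination by $\kappa\,\rho\otimes\rho$ gives
$$\mathbb E|p^TSq|^2\le\kappa\operatorname{tr}(\Sigma_PS\Sigma_PS^*)\le\frac{\kappa}{\delta l}\le\tau\delta.\tag{9}$$
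Let $A_t=\sum_{s\le t}\omega_s(p_sq_s^T+q_sp_s^T)$. Then $A_0=0$ and $A_n=PHP$, so $n_-(H)\ge n_-(A_n)$.

*Step 3: one increment.* Apply Lemma 8 to $A=A_{t-1}$ and the $t$-th triple, and call the left side of (7) $\Delta_t$. Let $\mathbb E_t$ denote expectation over that triple, which is independent of $R=(I+\mathrm iA_{t-1})^{-1}$. By Cauchy–Schwarz and (9),
$$\mathbb E_t[m\xi]\le\mathbb E_t[\sqrt m\,\xi]\le2\tau\sqrt\delta .$$
For $r=1,2$ we have $|p^TR^rp-1|\le|(I-P)\hat u|^2+2|(I-R)p|$, and likewise for $q$. Hence
$$\eta\le\xi+2\big(|(I-P)\hat u|^2+|(I-P)\hat v|^2\big)+4\big(|(I-R)p|+|(I-R)q|\big).$$
The balance condition (5) gives
$$\mathbb E_t\big[m(|(I-P)\hat u|^2+|(I-P)\hat v|^2)\big]\le2\tau\delta,$$
$$\mathbb E_t\big[m(|(I-R)p|^2+|(I-R)q|^2)\big]=\frac{2\tau}l\|(I-R)P\|_F^2\le\frac{2\tau}{l}\Phi(A_{t-1}).$$
Using Cauchy–Schwarz once more, with $\mathbb E_tm=\tau$, we obtain
$$\mathbb E_t\Delta_t\le C\tau\Big(\sqrt\delta+\sqrt{\Phi(A_{t-1})/l}\Big).\tag{10}$$

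*Step 4: summation.* Since $\Phi\le l$, (10) first gives $\mathbb E\Delta_t\le C\tau$. Therefore $\mathbb E\Phi(A_t)\le Cn\tau=C\delta l$ for all $t\le n$. Inserting this into (10) and using Jensen's inequality improves the bound to $\mathbb E\Delta_t\le C\tau\sqrt\delta$. Consequently,
$$\mathbb E[\Phi(A_n)-\Psi(A_n)]\ge2n\tau-Cn\tau\sqrt\delta=(2-C\sqrt\delta)\,\delta l .$$
Fix $\delta$ with $C\sqrt\delta\le1$. Then (6) gives $\mathbb E\,n_-(H)\ge\delta l/3$.

*Step 5: concentration.* Changing one triple changes $H$ by a matrix of rank at most $4$, so it changes $n_-(H)$ by at most $4$. The bounded differences inequality yields
$$\mathbb P\big(n_-(H)<\delta l/6\big)\le\exp\big(-\delta^2l^2/(288\,n)\big).\tag{11}$$
This proves (ii) with $c=\min(\delta^3,\delta^2/288)$.

**Proof of part (i).** Each summand has at most one positive eigenvalue, so $n_+(H)\le n$. This settles the case $n\le l/2$.

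For $n>l/2$, replace each triple by $(u+\epsilon g,\ v+\epsilon g',\ w+\epsilon\mathbf 1\{w=0\})$, with fresh independent standard Gaussian vectors $g,g'$. The new triples satisfy the assumptions of (ii), with the same $\kappa$ and with $\rho*\mathcal N(0,\epsilon^2I)$ in place of $\rho$. Their sum $H^\epsilon$ tends to $H$ as $\epsilon\to0$, so $n_+(H)\le\liminf n_+(H^\epsilon)$. Fatou's lemma and (11) give
$$\mathbb P\big(n_+(H)>l-\delta l/6\big)\le\liminf_{\epsilon\to0}\mathbb P\big(n_-(H^\epsilon)<\delta l/6\big)\le e^{-cl^2/n}.\qquad∎$$

### B.2 Proof of Corollary 3

If the quadratic function (1) is bounded below, then $H_n\succeq0$ and the minimizers form a translate of $\{B:BH_n=0\}$. On the event of Theorem 2(i), this space has dimension at least $c\,dl$.

On the event of Theorem 2(ii), there is a vector $\beta$ with $\beta^TH_n\beta<0$. Let $B$ have first row $s\beta^T$ and all other rows zero. Then $L_n(B)/s^2$ has a negative limit as $s\to\infty$, and a subquadratic penalty does not change this limit. ∎

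### B.3 Proof of Theorem 4

We first verify that (2) can be achieved for a nondegenerate model. Let $u=j(X)$ and consider the scale-invariant function $\mathbb E\log(\hat u^TQ\hat u)-l^{-1}\log\det Q$. On $\{\lambda_{\max}(Q)=1\}$, the argument of Lemma 7 bounds it below by $(1/l-\gamma)\beta+2\log\epsilon$. Taking $\gamma<1/l$ shows that it has a minimizer $Q$. The first-order condition is (2) with $T=Q^{1/2}$.

Write $\Pi_x=\phi(x)\phi(x)^T$. This is a projection with mean $I/l$.

(i) We have $TH_nT^T=\sum_tX_t$, where $X_t=\Pi_{x_t}\Pi_{y_t}+\Pi_{y_t}\Pi_{x_t}$. By independence, $\mathbb EX_t=2I/l^2$. The inequality $(S+S^T)^2\preceq2(SS^T+S^TS)$ gives
$$\mathbb EX_t^2\preceq2\,\mathbb E[\Pi_x\Pi_y\Pi_x+\Pi_y\Pi_x\Pi_y]=4I/l^2 .$$
With $r=\langle\phi(x_t),\phi(y_t)\rangle$, every nonzero eigenvalue of $X_t$ is of the form $r(r\pm1)\ge-1/4$. Hence $\lambda_{\max}(\mathbb EX_t-X_t)\le3/4$. Apply the matrix Bernstein inequality to $\mathbb EX_t-X_t$ with $s=2n/l^2$, $v=4n/l^2$ and $L=3/4$. The exponent is $-4n/(9l^2)$.

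(ii) For the U-statistic, the counterpart of $TH_nT^T$ is a positive multiple of
$$\sum_{s\ne t}\Pi_{x_s}\Pi_{x_t}=S^2-S,\qquad S=\sum_{t\le N}\Pi_{x_t}.$$
It is positive definite if $\lambda_{\min}(S)>1$. Since $\mathbb ES=(N/l)I$ and $N/(2l)\ge1$, the matrix Chernoff inequality gives the claim. ∎

### B.4 Proof of Theorem 6

A negative eigenvalue of $H_n^0$ implies one of $H_n$. For $n<d^{3/2}$, Theorem 2(ii) with $l=d$ provides one with probability tending to one. Since $n_\star\ge4ed^2$, we may pass to subsequences and assume $n\ge d^{3/2}$. Constants may now depend on $\nu$.

Put $s=h^2$, $u_t=(x_t+y_t)/\sqrt2$, $z_t=(x_t-y_t)/\sqrt2$ and $r_t=|z_t|^2$. The vectors $u_t,z_t$ are independent standard Gaussians, and
$$k_t:=k(x_t,y_t)=e^{-r_t/s},\qquad H_n^0=\sum_tk_t(u_tu_t^T-z_tz_t^T).$$
Define
$$\Lambda=\frac1d\sum_tk_t(d-r_t),\qquad V=\sum_tk_t^2,\qquad k_{\max}=\max_tk_t,\qquad\Theta=\sqrt{dV}+d\,k_{\max}.$$

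**Lemma 9** (Signal and noise). *For every sequence of bandwidths,*
$$\lambda_{\min}(H_n^0)\le\Lambda-\big(\tfrac12-o_P(1)\big)\Theta .\tag{12}$$
*If $d\,k_{\max}^2=o_P(V)$, then*
$$\lambda_{\min}(H_n^0)=\Lambda-(1+o_P(1))\sqrt{8dV}.\tag{13}$$

*Proof.* Let $r_t'$ be fresh independent $\chi^2_d$ variables and $z_t'=\sqrt{r_t'}\,\hat z_t$. Then $x_t'=(u_t+z_t')/\sqrt2$ and $y_t'=(u_t-z_t')/\sqrt2$ are independent standard Gaussians, and they are independent of the weights $k_t$. With $W=\sum_tk_t(x_t'y_t'^T+y_t'x_t'^T)$,
$$H_n^0=W+\Lambda I+\frac1d\sum_tk_t(r_t'-d)\,I+\sum_tk_t(r_t'-r_t)\big(\hat z_t\hat z_t^T-I/d\big).$$
The third term has norm $O_P(\sqrt{V/d})$. By $\chi^2$ tail bounds, all $|r_t-d|$ and $|r_t'-d|$ are at most $C\sqrt{d\log d}$ with probability tending to one. Conditionally on these radii, the matrix Bernstein inequality bounds the norm of the last term by
$$O_P\big(\sqrt V\log d+k_{\max}\sqrt d\log^{3/2}d\big).$$
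Hence $\lambda_{\min}(H_n^0)=\Lambda+\lambda_{\min}(W)+o_P(\Theta)$.

Condition on all $k_t$ and $y_t'$, and put $\Gamma=\sum_tk_t^2y_t'y_t'^T$. Then $W$ is distributed as $G\Gamma^{1/2}+\Gamma^{1/2}G^T$, with $G$ a standard Gaussian matrix. If $dk_{\max}^2=o_P(V)$, then (4) gives $\|\Gamma-VI\|=o_P(V)$, and $\Theta=(1+o_P(1))\sqrt{dV}$. The Gaussian facts of Section A now give (13).

For (12), work in an eigenbasis of $\Gamma$, with largest eigenvalue $\gamma_1$ and corresponding basis vector $e_1$. Comparing $\gamma_1$ with $\operatorname{tr}\Gamma/d$ and with the summand of largest weight gives
$$\gamma_1\ge(1-o_P(1))\max(V,\,dk_{\max}^2).$$
Let $\zeta=(0,W_{21},\dots,W_{d1})$. Its last $d-1$ entries are independent centered Gaussians of variance at least $\gamma_1$, so $|\zeta|^2\ge(1-o_P(1))\,d\gamma_1$. Given $\zeta$, both $W_{11}$ and $\hat\zeta^TW\hat\zeta$ are centered Gaussians of variance at most $4\gamma_1$. Testing $W$ on the unit vector $(e_1-\hat\zeta)/\sqrt2$ gives
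$$\lambda_{\min}(W)\le-|\zeta|+O_P(\sqrt{\gamma_1})\le-\big(\tfrac12-o_P(1)\big)\Theta.\qquad∎$$

**Proof of part (i).** The $\chi^2$ moment generating function gives $\mathbb Ek_1^p=(1+2p/s)^{-d/2}$. With $\bar k=\mathbb Ek_1$, it also gives $\mathbb E\Lambda=2n\bar k/(s+2)$. By rotational symmetry, $\mathbb EH_n^0=(\mathbb E\Lambda)I$. Since $s\gtrsim\sqrt d$, for each fixed $p$,
$$\mathbb Ek_1^p/\bar k^p=\exp\big(p(p-1)d/s^2+o(1)\big)=O(1).$$
This has three consequences.

- Chebyshev's inequality gives $V=(1+o_P(1))\,n\bar k^2e^{2d/s^2}$.
- The eighth moment gives $k_{\max}=O_P(n^{1/8}\bar k)$. So $dk_{\max}^2/V=O_P(dn^{-3/4})=o_P(1)$.
- Cauchy–Schwarz gives $\operatorname{Var}\Lambda=O(n\bar k^2/d)$. So $\Lambda-\mathbb E\Lambda=o_P(\sqrt{dV})$.

Thus (13) applies, and $\sqrt{8dV}/\mathbb E\Lambda=(1+o_P(1))\sqrt{n_\star/n}$. This proves (3) and the claim below the threshold.

Above the threshold we must include the constant feature. Its diagonal entry in $H_n$ is $2\sum_tk_t>0$, and its off-diagonal block is $\sqrt2\sum_tk_tu_t$. So the Schur complement differs from $H_n^0$ by a matrix of norm
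$$\frac{|\sum_tk_tu_t|^2}{\sum_tk_t}=O_P\Big(\frac{dV}{n\bar k}\Big)=O_P\big(\sqrt{dV}\sqrt{d/n}\big)=o_P(\sqrt{dV}).$$
By (3), $H_n\succ0$ with probability tending to one if $\liminf n/n_\star>1$.

**Proof of part (ii).** By (12), it suffices to show $\max(\Lambda,0)=o_P(\Theta)$. Let $g_t=(d-r_t)/\sqrt d$. Then $\Lambda=d^{-1/2}\sum_tk_tg_t$ and $k_t=\psi(g_t)$, where $\psi(g)=e^{-d/s+g\sqrt d/s}$ is increasing.

Fix $L\ge1$. Since $\mathbb Eg_1^4=O(1)$, Cauchy–Schwarz gives
$$\sum_{g_t>L}k_tg_t\le\sqrt V\Big(\sum_{g_t>L}g_t^2\Big)^{1/2}=O_P\big(\sqrt{nV}/L\big),$$
uniformly in $L$. By the central limit theorem for $g_1$ and Chebyshev's inequality, there is $p_L>0$ such that at least $p_Ln$ indices have $g_t>L+1$, with probability tending to one. On that event $V\ge p_Ln\,\psi(L+1)^2$, and
$$\sum_{g_t\le L}k_tg_t\le nL\,\psi(L)\le L\,p_L^{-1/2}\,e^{-\sqrt d/s}\sqrt{nV}.$$
Here $\sqrt d/s\to\infty$. Letting first $d\to\infty$ and then $L\to\infty$ gives $\max(\Lambda,0)=o_P(\sqrt{nV/d})$. This is $o_P(\Theta)$ because $n=O(d^2)$.

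**Proof of part (iii).** Let $f$ and $F$ be the density and distribution function of $\chi^2_d$. Choose $C$ so that the interval $\mathcal I=\{r:|r-d|\le C\sqrt{d\log d}\}$ has mass at least $1-d^{-\nu-1}$. Put $\Delta=s\log n$, which is $o(\sqrt{d\log d})$ by assumption.

Since $(\log f)'(r)=(d-2-r)/(2r)$, uniformly in $r\in\mathcal I$ we have
$$f(r)\le\exp\big(O(\Delta\sqrt{\log d/d})\big)f(r-\Delta)=d^{o(1)}f(r-\Delta).$$
Define $r_0$ by $F(r_0)=\sqrt d/n$. Then
$$nF(r_0+\Delta)\le1+d^{o(1)}nF(r_0)=d^{1/2+o(1)}.$$
Therefore, with probability tending to one, all $r_t$ lie in $\mathcal I$, some $r_t$ is at most $r_0$, and at most $d$ of them are at most $r_0+\Delta$. Every remaining weight is then at most $e^{-\Delta/s}k_{\max}=k_{\max}/n$. Hence $\sum_tk_t\le(d+1)k_{\max}$, and
$$\Lambda\le C\sqrt{\frac{\log d}{d}}\,(d+1)\,k_{\max}=o(\Theta).$$
By (12), $\lambda_{\min}(H_n^0)<0$ with probability tending to one. ∎
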